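\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\mU}{\mathbb U}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\bM}{\mathbf M}
\newcommand{\bn}{\mathbf n}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[L\'evy innovations of nonlinear filtering]{L\'evy Innovations of Nonlinear Filtering for Observations with Signal-Dependent Jump Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{{\it AMS Subject Classification (2020):} 60G35, 60G51, 60G57, 60H10.}
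\thanks{{\it Keywords:} L\'evy innovation, rescaling of marks, observation filtration, Kushner-Stratonovich equation, strong solution.}

\begin{abstract}
We study a signal that modulates the drift and the jump intensity of an observation and is independent of the observation noise. The drift is bounded. The relative intensity is bounded above and below, and its deviation from one has a square integrable envelope. If the mark measure is infinite and nonatomic, we prove that the observed marks can be rescaled into a Poisson random measure which, with the Brownian innovation, generates the observation filtration. The choice of rescaling matters. For one-sided $\alpha$-stable small jumps, the monotone rescaling keeps all information if the intensity has modulus $r\log^A(e/r)$ in the jump size with $A<\min\{1+1/\alpha,2/\alpha\}$. For every $A$ above this threshold, it can lose almost all information about a single coin toss.
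\end{abstract}

\maketitle

\section{Introduction}

Let a hidden signal $X$ and an observation $Y$ be defined on a probability space $(\Omega,\sF,\mP)$ over a time interval $[0,T]$. The filter $\pi_t$ is the law of $X_t$ given the observed past $\sF^Y_t$. When the observation noise is Brownian, $\pi$ solves the Kushner-Stratonovich equation driven by the innovation, a Brownian motion whose law does not depend on the signal.

In the model of Qiao-Duan \cite{qd} and Qiao \cite{q}, $Y$ also has jumps, with intensity $\lambda(t,X_t,u)\dif t\,\nu(\dif u)$. The equation is then driven by a Brownian motion $I$ and a random measure $U$. In \cite[Definition 4.1]{q}, $U$ is called a Poisson random measure, but its compensator $\pi_t(\lambda(t,\cdot,u))\dif t\,\nu(\dif u)$ contains the unknown. This suggests a question. \emph{Can $U$ be replaced by a true Poisson random measure that carries exactly the same information at every time?} Two lines of earlier work bear on it.

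The first is the innovations problem. The Brownian innovation generates $\sF^Y$ for independent signals that are bounded (Clark \cite{cl}) or have finite energy (Allinger-Mitter \cite{am}). See \cite{kr,hl} for correlated diffusions. Germ-Gy\"ongy \cite{gg} formulated a version with jumps, in which the observed random measure is Poisson from the start. When the intensity depends on the signal, the innovations of \cite{bhy,cc,qd} are obtained by subtracting a compensator. They are martingales, but in general not L\'evy processes.

The second is the reduction of random measures to Poisson ones. Predictable transformations of the marks that achieve this are classical \cite{el,kls,vs}. However, undoing such a transformation requires the original past, so the Poisson measure may carry less information than the original one. Thinning produces a larger filtration (see \cite{hmr}). Coutin-Decreusefond \cite{cd} gave an entropic criterion for invertibility of random time changes of an unmarked Poisson process, and these alter the clock. On Wiener space, an equivalent change of measure may give a non-generating innovation \cite{ts} in a filtration generated by another Brownian motion \cite{es}. It may also give a filtration that is not Brownian \cite{dfst}.

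We prove two theorems under the boundedness and envelope conditions of Subsection \ref{model}. By Theorem \ref{main1}, the answer is yes whenever $\nu$ is infinite and nonatomic, with no regularity of the signal or of $\lambda$. For every other nonzero $\nu$ there is a model whose observation filtration is generated by no L\'evy process. Theorem \ref{main2} concerns $\nu(\dif y)=\alpha y^{-1-\alpha}\dif y$ on $(0,1)$ and the rescaling that preserves the order of the jump sizes. It identifies the critical logarithmic exponent in the modulus of continuity of $y\mapsto\lambda$. In particular, Lipschitz intensities lose nothing. On the other hand, there are intensities, H\"older continuous of every order below one, for which $Y$ almost determines a fair coin while the innovation is almost independent of it. So the theorem of Clark and Allinger-Mitter fails for the monotone L\'evy innovation, even for a constant signal. Correlated noise and feedback from $Y$ to $X$ are not treated.

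Several tools are borrowed. Conditionally independent copies come from Yamada-Watanabe \cite{yw}, and $L^1$ estimates for jump coefficients from Graham \cite{gr}. Measuring lost information by the separation of two copies follows Le Jan-Raimond \cite{lr}.

Section \ref{pre} sets up the model and a coupling. Section \ref{exist} constructs a generating innovation and applies it to the Kushner-Stratonovich equation. Section \ref{mono} is devoted to the monotone innovation.

\section{Preliminary}\label{pre}

This section fixes the model and proves the coupling lemma used for both theorems.

\subsection{Notation and terminology}
All filtrations are completed and right-continuous. We write $\mu(\phi)=\int\phi\,\dif\mu$, and $\tilde M$ for the compensated version of a Poisson random measure $M$. Isomorphisms of measure spaces are understood modulo null sets. The positive constants $c,C$ may change from line to line.

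\subsection{A nonlinear filtering problem}\label{model}
Let $\nu$ be a $\sigma$-finite measure on a standard Borel space $\mU$. The signal $X$ is a random element with law $\mu$ in a standard Borel space $E$, typically a path space. Let $h:[0,T]\times E\to\mR^m$ and $\lambda:[0,T]\times E\times\mU\to(0,\infty)$ be Borel.

\medskip
{\bf Assumption 1.} $\|h\|:=\sup|h|<\infty$.

\medskip
{\bf Assumption 2.} There are $l\in(0,1)$ and a bounded $G\in L^2(\nu)$ such that
$$l\leq\lambda(t,x,u)\leq l^{-1},\qquad |\lambda(t,x,u)-1|\leq G(u).$$

Put $f=\log\lambda$, so that $|f|\leq G/l$. Under a reference probability $\tilde\mP$, let $X$, a Brownian motion $\tilde W$ and a Poisson random measure $N$ of intensity $\dif t\,\nu(\dif u)$ be independent. Define
\begin{align*}
Z_t(x)={}&\int_0^th(s,x)\cdot\dif\tilde W_s+\int_0^t\!\!\int f(s,x,u)\tilde N(\dif s,\dif u)\\
&-\frac12\int_0^t|h(s,x)|^2\dif s+\int_0^t\!\!\int(f-\lambda+1)(s,x,u)\nu(\dif u)\dif s,
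\end{align*}
in a version measurable in $x$, and set $\Lambda_t=e^{Z_t}$ and $\dif\mP=\Lambda_T(X)\dif\tilde\mP$. Under $\mP$ and given $X$, $\tilde W$ has drift $h(t,X)$ and $N$ has intensity $\lambda(t,X,u)\dif t\,\nu(\dif u)$. The observation filtration $\sF^Y$ is the one generated by $(\tilde W,N)$.

The system of \cite{q} corresponds to $E=C([0,T],\mR^n)$, $h(t,x)=\sigma_2^{-1}(t)b_2(t,x_t)$, $\mU=\mU_0$ and $G=1-L$. Its large jumps may be included if $\lambda$ is bounded below there too. We take the marks to be observed, as the filtering equations of \cite{q} do.

Since $\sup_x\tilde\mE\sup_t\Lambda_t(x)^2<\infty$, the conditional law of $X$,
$$\Pi_t(\dif x)=q_t(x)\mu(\dif x),\qquad q_t=\Lambda_t/\mu(\Lambda_t),$$
is c\`adl\`ag in total variation. Each $q(x)$ is a positive $(\mP,\sF^Y)$-martingale, and $q_t(x)\leq l^{-2}q_{t-}(x)$. Set
$$\hat h_t=\Pi_{t-}(h(t,\cdot)),\qquad\hat\lambda_t(u)=\Pi_{t-}(\lambda(t,\cdot,u)),\qquad I_t=\tilde W_t-\int_0^t\hat h_s\dif s.$$
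With respect to $(\mP,\sF^Y)$, $I$ is a Brownian motion and $N$ has compensator $\hat\lambda_t(u)\dif t\,\nu(\dif u)$.

\begin{definition}\label{chart}
A chart is a deterministic isomorphism of $(\mU,\nu)$ with a product $(S\times(0,\infty),\varrho(\dif a)\dif w)$. Given a chart, put
$$\Phi_t(a,w)=\Big(a,\int_0^w\hat\lambda_t(a,r)\dif r\Big),\qquad\Psi_t=\Phi_t^{-1},$$
and let $M$ be the image of $N$ under $(t,u)\mapsto(t,\Phi_t(u))$. We call $(I,M)$ the L\'evy innovation of the chart. It is generating if its filtration is $\sF^Y$.
\end{definition}

The predictable bijection $\Phi_t$ carries $\hat\lambda_t\nu$ to $\nu$, so $M$ has compensator $\dif t\,\nu(\dif v)$. Hence $M$ is a Poisson random measure independent of $I$, and the increments of $(I,M)$ after $t$ are independent of $\sF^Y_t$ \cite[Theorem II.6.3]{iw}.

\subsection{Two copies of the filter}
Fix a chart and a set $H\subset\mU$ that is empty or has finite positive measure. Let $\bar M$ be obtained from $M$ by collapsing $H$ to one point, and put $\sG^H=\sigma(I,\bar M)$. Take two copies of the observation that share $(I,\bar M)$ and are conditionally independent given it. Objects of the second copy carry a prime. The points of $M$ and $M'$ occur at the same times, and pairing their marks gives a random measure $\bM(\dif t,\dif v,\dif v')$. Put
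\begin{gather*}
\bn(\dif v,\dif v')=1_{H^c}(v)\nu(\dif v)\delta_v(\dif v')+\nu(H)^{-1}1_{H\times H}(v,v')\nu(\dif v)\nu(\dif v'),\\
\Delta_s(x,v,v')=f(s,x,\Psi_sv)-f(s,x,\Psi'_sv'),\qquad d_t=\mu(|q_t-q'_t|).
\end{gather*}
The second term of $\bn$ is absent if $H=\emptyset$.

\begin{lemma}\label{couple}
(i) In the joint filtration, the martingales of either copy remain martingales, and $\bM$ has compensator $\dif t\,\bn$.

(ii) If $\mE\int_0^T\!\int|\Delta_s(x,\cdot)|\dif\bn\,\dif s<\infty$, then
\begin{equation}\label{diff}
Z_t(x)-Z'_t(x)=\int_0^th(s,x)\cdot(\hat h_s-\hat h'_s)\dif s+\int_0^t\!\!\int\Delta_s(x,v,v')\bM(\dif s,\dif v,\dif v').
\end{equation}

(iii) $d_t\leq(\Pi_t+\Pi'_t)(|Z_t-Z'_t|)$.

(iv) If $H=\emptyset$ and $\int_0^Td_s\dif s=0$ a.s., then $(I,M)$ is generating.
\end{lemma}

\begin{proof}
(i) Let $F,F'$ be bounded functionals of the respective copies up to time $t$. By independence of increments, $\mE[F'|\sG^H]$ depends only on $(I,\bar M)$ up to $t$. So if $\zeta$ is a functional of the first copy with $\mE[\zeta|\sF^Y_t]=0$, then $\mE[\zeta FF']=\mE[\zeta F\,\mE[F'|\sG^H]]=0$. This proves the first assertion.

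Given $\sG^H$, the marks of $M$ in $H$ are independent with law $\nu(\cdot\cap H)/\nu(H)$. Hence $\bM$ is Poisson with intensity $\dif t\,\bn$. Let $K,K'$ be bounded functionals of $M,M'$ after $t$. Then $\mE[FK|\sG^H]=\mE[F|\sG^H]\,\mE[K|\sG^H]$, where the two factors depend on the past and on the future increments of $(I,\bar M)$, respectively. Thus $\mE[FF'KK']=\mE[FF']\,\mE[KK']$, which gives the second assertion.

(ii) Express $Z$ and $Z'$ through $I$, $\tilde M$ and $\tilde M'$, and subtract. This gives \eqref{diff} with its last term replaced by
$$\int_0^t\!\!\int\Delta_s\,\dif\tilde\bM+\int_0^t\!\!\int f(s,x,\cdot)(\hat\lambda_s-\hat\lambda'_s)\dif\nu\,\dif s.$$
It remains to see that $\int\Delta_s\dif\bn=\int f(\hat\lambda_s-\hat\lambda'_s)\dif\nu$. For the integrable function $\operatorname{sgn}(f)(|f|-1/k)^+$ in place of $f$, this is a change of variables. The truncation increases neither $|f|$ nor $|\Delta_s|$, so dominated convergence applies as $k\to\infty$.

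(iii) Suppose that $\mu(\Lambda_t)\geq\mu(\Lambda'_t)$. Then $d_t\leq2\mu(|\Lambda_t-\Lambda'_t|)/\mu(\Lambda_t)$. Now use $2|e^a-e^b|\leq(e^a+e^b)|a-b|$.

(iv) Since $d$ is c\`adl\`ag, $d_{s-}=0$ for all $s$. Thus $\hat h=\hat h'$ and $\Psi=\Psi'$, and so $(\tilde W,N)=(\tilde W',N')$. Two conditionally independent copies that coincide are measurable with respect to the conditioning $\sigma$-field. Hence every bounded $\sF^Y_t$-measurable $F$ equals $\mE[F|I,M]$, which depends only on $(I,M)$ up to $t$.
\end{proof}

\section{Existence of a generating L\'evy innovation}\label{exist}

Here we determine the mark measures for which the observation filtration is always that of a L\'evy process.

\begin{theorem}\label{main1}
(i) Let {\bf Assumptions 1--2} hold, and let $\nu$ be infinite and nonatomic. Then some chart has a generating L\'evy innovation. In particular, $\sF^Y$ is generated under $\mP$ by an $\mR^{m+1}$-valued L\'evy process.

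(ii) Suppose that $0<\nu(\mU)<\infty$ or that $\nu$ has an atom. Then there is a model satisfying {\bf Assumptions 1--2}, with a two-valued signal, in which no finite-dimensional $\mP$-L\'evy process generates $\sF^Y$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{main1} (i).}
For a chart, define
$$\bar G(a,w)=\int_0^wG(a,r)\dif r,\qquad\cV(t,x)=\int_S\varrho(\dif a)\int_{(0,\infty)}\bar G(a,w)\,|\partial_wf(t,x,a,\cdot)|(\dif w).$$
Here $|\partial_wf|$ is the variation measure of the distributional derivative, and the inner integral is $+\infty$ if this derivative is not a Radon measure. Lemma \ref{bv} below provides a chart with
\begin{equation}\label{var}
\int_0^T\mu(\cV(t,\cdot))\dif t<\infty.
\end{equation}
We show that every such chart has a generating innovation.

Take $H=\emptyset$. On a fibre, $w$ lies between $\Psi_sv$ and $\Psi'_sv$ exactly when $v$ lies between $\Phi_sw$ and $\Phi'_sw$. Moreover $|\Phi_sw-\Phi'_sw|\leq d_{s-}\bar G(a,w)$, and these maps are bi-Lipschitz, so they respect null sets. Fubini's theorem therefore gives
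$$\int|\Delta_s(x,v,v)|\nu(\dif v)\leq d_{s-}\cV(s,x).$$
By \eqref{diff}, for $\mu$-a.e.\ $x$,
$$|Z_t(x)-Z'_t(x)|\leq R_t(x):=\|h\|^2\int_0^td_s\dif s+\int_0^t\!\!\int|\Delta_s(x,v,v)|M(\dif s,\dif v).$$
Let $\tau\leq T$ be a stopping time of the joint filtration. Since $q(x)$ is a martingale and $R(x)$ is increasing,
\begin{align*}
\mE[q_\tau(x)R_\tau(x)]&=\mE\int_0^\tau q_s(x)\dif R_s(x)\leq l^{-2}\,\mE\int_0^\tau q_{s-}(x)\dif R_s(x)\\
&\leq l^{-2}\,\mE\int_0^\tau q_s(x)\,d_s\big(\|h\|^2+\cV(s,x)\big)\dif s.
\end{align*}
The same holds for $q'$. Integrating in $x$ and using Lemma \ref{couple} (iii), we get
$$\mE d_\tau\leq\mE\int_0^\tau d_s\,\dif K_s,\qquad K_t:=t+l^{-2}\int_0^t(\Pi_s+\Pi'_s)\big(\|h\|^2+\cV(s,\cdot)\big)\dif s.$$
By \eqref{var}, $\mE K_T<\infty$. With $\tau_r=\inf\{t:K_t\geq r\}\wedge T$, a change of time yields $\mE d_{\tau_r}\leq\int_0^r\mE d_{\tau_s}\dif s$. As $d\leq2$, Gronwall's lemma gives $\mE d_{\tau_r}=0$ for all $r$. Hence $\int_0^Td_s\dif s=0$, and Lemma \ref{couple} (iv) applies.

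Finally, identify $(\mU,\nu)$ with $((0,\infty),\dif v)$. The L\'evy process $\big(I_t,\int_0^t\!\int e^{-v}M(\dif s,\dif v)\big)$ has the same filtration as $(I,M)$. \qed

\begin{lemma}\label{bv}
Under {\bf Assumption 2}, if $\nu$ is infinite and nonatomic, some chart satisfies \eqref{var}.
\end{lemma}

\begin{proof}
\emph{Step 1: rows of blocks.} Enlarging $G$, we may assume that its values are integer powers of $2$. Its level sets have finite measure. Laying them end to end, we identify $(\mU,\nu)$ with $((0,\infty),\dif u)$ so that $G$ is nonincreasing. The suprema $G_i$ of $G$ over the blocks $(i,i+1)$ then satisfy $\sum G_i^2<\infty$.

Choose an infinite set of blocks, with infinite complement, along which $\sum G_i<\infty$. Label these blocks by the pairs $(j,k)$ with $j,k\geq1$, and the remaining blocks by $(j,0)$ with $j\geq1$. The row sums $r_j=\sum_{k\geq0}G_{(j,k)}$ are the sum of an $\ell^2$ sequence and an $\ell^1$ sequence. Hence $\sum r_j^2<\infty$.

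\emph{Step 2: coordinates in one block.} Fix a block, let $\gamma$ be the supremum of $G$ on it, and let $u_1,u_2,\dots$ be the binary digits of the fractional part of $u$. Give $(t,x,u)$ the probability law $T^{-1}\dif t\,\mu(\dif x)\dif u$. Let $g_i$ be the conditional expectation of $f$ given $t$, $x$ and the digits of index less than $n_i$. By martingale convergence, we can choose the integers $n_i$ so that $n_{i+1}\geq n_i+2$ and $\|f-g_i\|_1\leq4^{-i}\gamma$ for $i\geq1$.

Put $s=\sum_i2^{-i}u_{n_i}$, and let $a$ be the number formed by the other digits. Then $u\mapsto(a,s)$ is an isomorphism of the block with the unit square. For fixed $(t,x,a)$, the function $g_1$ is constant in $s$, and $g_{i+1}-g_i$ is constant on dyadic intervals of length $2^{-i}$. So the variation of $g_{i+1}-g_i$ in $s$ is at most $2^{i+1}\int_0^1|g_{i+1}-g_i|\dif s$. By lower semicontinuity of the variation, the mean over $(t,x,a)$ of $|\partial_sf|((0,1))$ is at most
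$$\sum_{i\geq1}2^{i+1}\cdot2\cdot4^{-i}\gamma=4\gamma.$$

\emph{Step 3: the chart.} Let $S=\{1,2,\dots\}\times(0,1)$, and send the point $(a,s)$ of block $(j,k)$ to $((j,a),k+s)$. On row $j$ we have $\bar G\leq r_j$. The mean variation of $f$ inside the blocks of this row is at most $4r_j$, and its jumps at integer values of $w$ add at most $2r_j/l$. So the left side of \eqref{var} is at most $T(4+2/l)\sum r_j^2$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main1} (ii).}
Let $B=\mU$ in the first case, and let $B=\{u_0\}$ be an atom in the second. Take $h=0$, $X$ uniform on $\{1/3,2/3\}$, and $\lambda=x$ on $B$, $\lambda=1$ off $B$. The process $N^B$ counting the points with marks in $B$ has intensity $c_t=\nu(B)\int x\,\Pi_{t-}(\dif x)$. On the event $\{N^B_T=0\}$, which has positive probability, $c_t$ is strictly decreasing in $t$.

Suppose that a L\'evy process $\Xi$ in $\mR^k$, with L\'evy measure $\rho$, generates $\sF^Y$. Every martingale is then the sum of a continuous martingale and an integral against the compensated jump measure of $\Xi$. The same is true with $N$ in place of that jump measure \cite[Theorems III.4.34 and III.5.24]{js}. Apply the latter fact to the compensated sum of $\Delta\Xi/(1+|\Delta\Xi|)$. It shows that $\Xi$ jumps only at points $(t,u)$ of $N$, and that there $\Delta\Xi_t=\phi(t,u)$ with $\phi$ predictable. By the former fact, $N^B$ jumps exactly when $\Delta\Xi_t$ lies in a predictable set $O_t\subset\mR^k\setminus\{0\}$.

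If $B=\mU$, then $N^B$ counts all jumps of $\Xi$, so $c_t=\rho(\mR^k)$. If $B=\{u_0\}$, then $c_t=\rho(O_t\cap\{\phi(t,u_0)\})$, which is zero or the mass of an atom of $\rho$. In both cases $c_t$ belongs to a fixed countable set $\dif t\otimes\dif\mP$-a.e., a contradiction. \qed

\medskip
Now let $X$ be the diffusion of \cite{q}, with generator $\mathcal L_t$, and write $h_t=\sigma_2^{-1}(t)b_2(t,\cdot)$. Then $\hat\lambda_t(u)=\pi_{t-}(\lambda(t,\cdot,u))$, so $\Psi_t=\Psi[t,\pi_{t-}]$ for a deterministic functional $\Psi$. The Kushner-Stratonovich equation becomes, for $F\in C_c^\infty(\mR^n)$,
\begin{align}
\pi_t(F)={}&\pi_0(F)+\int_0^t\pi_s(\mathcal L_sF)\dif s+\int_0^t\big(\pi_s(Fh_s)-\pi_s(F)\pi_s(h_s)\big)\cdot\dif I_s\nonumber\\
&+\int_0^t\!\!\int\Big(\frac{\pi_{s-}(F\lambda(s,\cdot,u))}{\pi_{s-}(\lambda(s,\cdot,u))}-\pi_{s-}(F)\Big)\Big|_{u=\Psi[s,\pi_{s-}]v}\tilde M(\dif s,\dif v).\label{ks}
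\end{align}
The law of the driving noise no longer involves the solution.

\begin{corollary}\label{strong}
Under the hypotheses and with the chart of Theorem \ref{main1} (i), the filter is a strong solution of \eqref{ks}. Suppose in addition that the Kushner-Stratonovich equation started from $\pi_0$ is unique in joint law, in the sense of \cite[Definition 4.2]{q}. Then \eqref{ks} started from $\pi_0$ has pathwise uniqueness.
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{main1} (i). Given any solution $\pi$, let $U$ be the image of $M$ under $\Psi[t,\pi_{t-}]$. Then $(\pi,I,U)$ is a weak solution in the sense of \cite{q}, and $M$ is a fixed functional of $(\pi,U)$. So $(\pi,I,M)$ has the same law as it has for the filter. Therefore $\pi$ is the same functional of $(I,M)$.
\end{proof}

\begin{remark}
Uniqueness in joint law is kept as a hypothesis because it needs more than the continuity and linear growth of the signal coefficients assumed in \cite{q}. For $\dif X_t=2\sqrt{|X_t|}\,\dif t$, both $\pi_t=\delta_0$ and $\pi_t=\delta_{t^2}$ are solutions. Theorems \ref{main1} and \ref{main2} do not use this hypothesis.
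\end{remark}

\section{A sharp threshold for the monotone innovation}\label{mono}

From now on the marks are jump sizes:
$$\mU=(0,1),\qquad\nu(\dif y)=\alpha y^{-1-\alpha}\dif y,\qquad0<\alpha<2.$$

\begin{definition}
The monotone innovation is the L\'evy innovation of the chart $w=\nu((y,1))=y^{-\alpha}-1$, in which $S$ is a single point.
\end{definition}

Thus $\Phi_t$ is the increasing map that carries $\hat\lambda_t\nu$ to $\nu$. Put
$$\theta=(1-1/\alpha)^+,\qquad A_*=1+1/\alpha-\theta=\min\{1+1/\alpha,\,2/\alpha\}>1.$$
For $A\geq0$ consider the following condition.

\medskip
$(\mathbf H_A)$ There is a constant $C$ such that, for all $t,x$ and $y\neq y'$,
$$|\lambda(t,x,y)-\lambda(t,x,y')|\leq C|y-y'|\log^A\frac e{|y-y'|}.$$

\begin{theorem}\label{main2}
(i) Let {\bf Assumptions 1--2} and $(\mathbf H_A)$ hold, where either $A<A_*$, or $A=A_*$ and $\alpha\neq1$. Then the monotone innovation is generating.

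(ii) Let $A>A_*$ and $\epsilon>0$. Let $h=0$ and let $X$ be uniform on $\{-1,1\}$. There is a time-independent $\lambda$ satisfying $(\mathbf H_A)$, $1/4\leq\lambda<1$ and $1-\lambda(x,y)\leq Cy$, whose monotone innovation $(I,M)$ satisfies
$$\big\|X-\mE[X|\sF^Y_T]\big\|_2\leq\epsilon,\qquad\big\|\mE[X|I,M]\big\|_2\leq\epsilon.$$
The second bound holds even if the innovation is observed on all of $[0,\infty)$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{main2} (i).}
The limit $\lambda(t,x,0+)$ exists by $(\mathbf H_A)$, and it equals $1$ because $G\in L^2(\nu)$. So we may take $G(y)=Cy\log^A(e/y)$. Then
$$\bar G(w)\leq C(1+w)^\theta\log^\kappa(e+w),$$
where $\kappa=A$ if $\alpha\neq1$ and $\kappa=A+1$ if $\alpha=1$.

Take $H=\emptyset$. The points $w=\Psi_sv$ and $w'=\Psi'_sv$ lie in $[lv,v/l]$ and satisfy $l|w-w'|\leq d_{s-}\bar G(w)$. Hence the corresponding jump sizes differ by at most $Cd_{s-}(1+v)^{-A_*}\log^\kappa(e+v)$. Put $\ell(r)=A+2+\log(2/r)$. By $(\mathbf H_A)$, $|\Delta_s(x,v,v)|\leq\delta(d_{s-},v)$, where
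$$\delta(r,v)=Cr(1+v)^{-A_*}\log^\kappa(e+v)\big(\ell(r)+\log(e+v)\big)^A,\qquad\delta(0,v)=0.$$
This function is increasing in $r\in[0,2]$, integrable in $v$, and at most $Cr\ell(r)^A$. Lemma \ref{couple} gives $d_t\leq2R_t$, where
$$R_t=\|h\|^2\int_0^td_s\dif s+\int_0^t\!\!\int\delta(d_{s-},v)M(\dif s,\dif v).$$

We claim that, for $0<r\leq1$ and $\ell=\ell(r)$,
\begin{equation}\label{osg}
\int_0^\infty\log\big(1+\delta(2r,v)/r\big)\dif v\leq C\ell\log\ell.
\end{equation}
Fix $n\geq1$ with $A/n<A_*-1$. On $\{v>\ell^n\}$ we have $\ell\leq v^{1/n}$, so this region contributes at most $C$. On $\{v\leq\ell^n\}$ we have $\delta(2r,v)/r\leq(Q/v)^{A_*}$ with $Q=C\ell^{A/A_*}(\log\ell)^{\kappa/A_*}$. Moreover $\int_0^\infty\log(1+(Q/v)^{A_*})\dif v=CQ$. Our hypothesis on $A$ gives $Q\leq C\ell\log\ell$, and \eqref{osg} follows.

Choose $r_0\in(0,1/2)$ so that $r+\sup_v\delta(2r,v)\leq\sqrt r$ for $r\leq2r_0$. For $0<\iota\leq r_0$ set
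$$\varphi_\iota(R)=\int_\iota^{\iota+R\wedge r_0}\frac{\dif r}{r\ell(r)\log\ell(r)}.$$
Let $R_{s-}<r_0$ and $r=\iota+R_{s-}$. The function $\ell\log\ell$ varies by a bounded factor on $[r,\sqrt r]$. So a point with mark $v$ increases $\varphi_\iota(R)$ by at most
$$C\,\frac{\log(1+\delta(2r,v)/r)}{\ell(r)\log\ell(r)}.$$
The drift of $\varphi_\iota(R)$ is bounded because $d\leq2R$. Hence \eqref{osg} gives $\mE\varphi_\iota(R_T)\leq CT$, uniformly in $\iota$. Since $\varphi_\iota(R)\to\infty$ as $\iota\to0$ for every $R>0$, Fatou's lemma yields $R_T=0$. Lemma \ref{couple} (iv) completes the proof. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{main2} (ii).}
\emph{Step 1: the intensity.} Fix $\beta\in(A_*/A,1)$. The parameters are $\Theta>0$, $0<\eta\leq\min\{1/8,\alpha/4\}$, and integers $B\geq3$ and $n_0\geq1$, subject to $b:=\sqrt{\Theta/B}\leq1/4$. For $k\geq B$ put
$$a_k=e^{-k^\beta},\qquad n_k=\lceil a_k^{-1}k^{-\theta}\log k\rceil.$$
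On $[0,\infty)$ define $\psi=\psi_0+\psi_1+\psi_2$, where
\begin{gather*}
\psi_0(u)=\eta(1+u)^{-1/\alpha},\qquad\psi_1(u)=b\sin(2\pi n_0u)1_{[0,B]}(u),\\
\psi_2(u)=\eta\sum_{k\geq B}a_k\sin(2\pi n_ku)1_{[k,k+1]}(u).
\end{gather*}
The term $\psi_1$ will carry the information about $X$. The term $\psi_0$ makes the rescaling depend on the filter, and $\psi_2$ drives two copies of the filter apart.

We have $|\psi|\leq1/2$ and $|\psi(u)|\leq C_1(1+u)^{-1/\alpha}$ for some $C_1$. Take $C_2>2^{1/\alpha}C_1$ and set
$$\lambda_0(y)=\frac1{1+\min\{1,C_2y\}},\quad u(y)=\int_y^1\lambda_0\,\dif\nu,\quad\lambda(x,y)=\lambda_0(y)\big(1+x\psi(u(y))\big).$$
Since $y^{-\alpha}/2\leq1+u(y)\leq y^{-\alpha}$, we get $1/4\leq\lambda<1$ and $1-\lambda\leq Cy$.

The functions $\lambda_0$, $\psi_0\circ u$ and $\psi_1\circ u$ are Lipschitz. The $k$-th term of $\psi_2\circ u$ is bounded by $a_k$ and has Lipschitz constant at most $Ca_kn_kk^{1+1/\alpha}\leq Ck^{\beta A}$. Over a distance $r\leq a_k$ its increment is therefore at most $Cr\log^A(1/r)$, and over a distance $r>a_k$ it is at most $2r$. At most one term is nonzero at each point. So $(\mathbf H_A)$ holds.

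\emph{Step 2: the filter.} Use $u$ as the mark. Given $X$, the observed points have intensity $(1+X\psi(u))\dif t\,\dif u$. This is again a model as in Section \ref{pre}, now with Lebesgue mark measure, and we use its likelihoods $\Lambda$. Put
$$p_t=\mE[X|\sF^Y_t],\qquad D(u)=\int_0^u\psi,\qquad D_0(u)=\int_0^u\psi_0.$$
Note that $D_0\leq D\leq D_0+1$ and $D(B)=D_0(B)$. The rescaled mark is $\int_y^1\hat\lambda_t\dif\nu=u+p_{t-}D(u)$, so both descriptions give the same $M$. For $|p|\leq1$, let $u_p(v)\in[2v/3,2v]$ solve $u+pD(u)=v$. The Kushner-Stratonovich equation reads
$$p_t=\int_0^t\!\!\int g(p_{s-},v)\tilde M(\dif s,\dif v),\qquad g(p,v)=(1-p^2)\frac{\psi(u_p(v))}{1+p\psi(u_p(v))}.$$
Moreover,
\begin{align}
\mE(X-p_T)^2&=\mE(1-p_T^2)\leq\mE\sqrt{1-p_T^2}=\tilde\mE\sqrt{\Lambda_T(1)\Lambda_T(-1)}\nonumber\\
&=\exp\Big\{-T\int\big(1-\sqrt{1-\psi^2}\big)\dif u\Big\}\leq e^{-T\|\psi\|_2^2/2}.\label{learn}
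\end{align}
Since $\|\psi_1\|_2^2=\Theta/2$, the difference $\|\psi\|_2-\sqrt{\Theta/2}$ is bounded by a constant depending only on $\alpha$ and $\beta$.

\emph{Step 3: two copies.} For large $j$, apply Lemma \ref{couple} with $H=H_j=[j,j+J]$, where $J=\log j$. Write $\mE_j$ for the expectation under this coupling. The $\sigma$-field $\sG^{H_j}$ lies between $\sigma(I,M|_{\{v<j\}})$ and $\sigma(I,M)$. By martingale convergence,
$$\big\|\mE[p_T|I,M]\big\|_2^2=\lim_j\big\|\mE[p_T|\sG^{H_j}]\big\|_2^2=\lim_j\mE_j[p_Tp'_T].$$
Put $\Gamma(p,p')=\int_0^\infty g(p,v)g(p',v)\dif v$, so that $|\Gamma|\leq2\|\psi\|_2^2$. The integral $\int g(p,v)g(p',v')\dif\bn$ differs from $\Gamma(p,p')$ by $O(Jj^{-2/\alpha})$, uniformly in $p,p'$. The isometry for $\tilde\bM$ therefore gives
\begin{equation}\label{two}
\big\|\mE[p_T|I,M]\big\|_2^2=\lim_j\mE_j\int_0^T\Gamma(p_t,p'_t)\dif t.
\end{equation}

\emph{Step 4: the parameters.} We use Lemmas \ref{decor} and \ref{sep} below. By \eqref{learn}, choose $\Theta$ so that $\|X-p_T\|_2\leq\epsilon/2$ for all values of the other parameters. Next choose $\eta$ and $B$ so that $T(2\varepsilon_0\sqrt\Theta+\varepsilon_0^2)\leq\epsilon^2/12$ in Lemma \ref{decor}. By Lemma \ref{sep}, choose $\delta$ so that the times with $|p_t-p'_t|\leq\delta$ contribute at most $\epsilon^2/12$ to \eqref{two}, for every $n_0$. Finally choose $n_0$ with $TC_\delta/n_0\leq\epsilon^2/12$. Then $\|\mE[p_T|I,M]\|_2\leq\epsilon/2$.

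This conditional expectation is unchanged if the innovation is continued after $T$, because its later increments are independent of $\sF^Y_T$. The triangle inequality gives $\|\mE[X|I,M]\|_2\leq\epsilon$. \qed

\begin{lemma}\label{decor}
There is $C_0=C_0(\alpha,\beta)$ such that, with $\varepsilon_0=C_0(\eta+\Theta/\sqrt B)$,
$$|\Gamma(p,p')|\leq2\varepsilon_0\sqrt\Theta+\varepsilon_0^2+C_\delta/n_0\qquad\text{whenever }|p-p'|\geq\delta>0.$$
Here $C_\delta$ does not depend on $n_0$, $p$ or $p'$.
\end{lemma}

\begin{proof}
Let $w_p(v)$ solve $w+pD_0(w)=v$. Each of the inequalities $u_p(v)\leq B$ and $w_p(v)\leq B$ is equivalent to $v\leq B+pD_0(B)$. On $[0,B]$ we have $|D-D_0|\leq b/(\pi n_0)$. So in this range of $v$, $|u_p-w_p|\leq2b/(\pi n_0)$ and $|\psi_1(u_p)-\psi_1(w_p)|\leq4b^2$. We also have
$$\Big|\frac\psi{1+p\psi}-\psi_1\Big|\leq2|\psi_0|+2|\psi_2|+4\psi_1^2.$$
Since $b^2\sqrt B=\Theta/\sqrt B$, it follows that, in $L^2(\dif v)$,
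$$\big\|g(p,\cdot)-(1-p^2)\psi_1\circ w_p\big\|_2\leq\varepsilon_0,\qquad\|\psi_1\circ w_p\|_2\leq\sqrt\Theta.$$

It remains to bound $\int\sin(2\pi n_0w_p)\sin(2\pi n_0w_{p'})\dif v$ over a subinterval of $[0,2B]$. We have $\partial_vw_p=1/(1+p\psi_0(w_p))$. Since $|\psi_0'|D_0\leq\eta\psi_0/\alpha$,
$$\partial_p\big[p\psi_0(w_p)\big]=\Big(\psi_0-\frac{p\psi_0'D_0}{1+p\psi_0}\Big)(w_p)\geq\frac12\psi_0(w_p).$$
Hence both phases $w_p\pm w_{p'}$ have derivatives of absolute value at least $c\delta$ on $[0,2B]$. Their second derivatives are bounded, and neither phase involves $n_0$. One integration by parts gives the bound $C_\delta/n_0$.
\end{proof}

\begin{lemma}\label{sep}
For fixed $\Theta$, $\eta$ and $B$,
$$\lim_{\delta\to0}\ \sup_{n_0}\ \limsup_{j\to\infty}\ \mE_j\int_0^T1_{\{|p_t-p'_t|\leq\delta\}}\dif t=0.$$
\end{lemma}

\begin{proof}
All constants below are independent of $n_0$ and of large $j$.

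\emph{Step 1: a Lyapunov function.} Put $\chi=\artanh\psi$. For $u=u_p(v)$ and $u'=u_{p'}(v)$ we have $u/3\leq u'\leq3u$ and
\begin{equation}\label{shift}
u'-u=\frac{(p-p')D(u)}{1+p'\bar\psi},
\end{equation}
where $\bar\psi$ is the mean of $\psi$ between $u$ and $u'$. Consequently
\begin{equation}\label{l1}
|\psi(u)-\psi(u')|\leq C|p-p'|\frac{\log(e+u)}{(1+u)^{A_*}}+|\psi_1+\psi_2|(u)+|\psi_1+\psi_2|(u').
\end{equation}
The integral of the right side in $v$ is bounded, so Lemma \ref{couple} (ii) applies. Let
$$\xi_t=\artanh p_t=\tfrac12\big(Z_t(1)-Z_t(-1)\big),\qquad z_t=\xi_t-\xi'_t.$$
Then $z_t$ is the absolutely convergent sum, over the points of $\bM$, of the jumps $\chi(u_{p_{s-}}(v))-\chi(u_{p'_{s-}}(v'))$.

Fix $R$, and let $\tau$ be the first time at which $|\xi|\vee|\xi'|>R$, capped at $T$. The formula for $Z$ gives $\mE\sup_t|\xi_t|\leq C(1+\|\psi\|_2^2)$. So the probability of $\{\tau<T\}$ tends to zero as $R\to\infty$, uniformly in $n_0$ and $j$. It thus suffices to prove the lemma with $\tau$ in place of $T$. From now on $|\xi|,|\xi'|\leq R$, and constants may depend on $R$. In particular, $c\leq(p-p')/z\leq1$ when $z\neq0$.

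Fix $0<\sigma<\min\{1,1/\beta-1\}$ and define
$$V(0)=0,\qquad V(z)=\big(1\vee\log(1/|z|)\big)^{-\sigma}\quad(z\neq0).$$
Let $\zeta(v)=z+\chi(u_p(v))-\chi(u_{p'}(v))$. The generator of the pair, applied to $V(z)$, is $\cA=\cA_0+\cA_1$, where
\begin{align*}
\cA_0&=\int_0^\infty\big[V(\zeta(v))-V(z)\big]\dif v,\\
\cA_1&=\frac1J\int_H\dif v'\int_H\Big[V\big(\zeta(v')+\chi(u_p(v))-\chi(u_p(v'))\big)-V(\zeta(v'))\Big]\dif v.
\end{align*}

\noindent{\bf Claim:} (a) $\cA_1\geq-C$, and $\cA_1\geq cJ^{1-\sigma}$ if $z=0$. (b) $\cA_0\geq-C$, and $\cA_0\to\infty$ uniformly as $z\to0$ with $z\neq0$.

\smallskip
Assume the claim. For $\iota\in(0,1)$, let $\cA^\iota$ be the generator applied to the Lipschitz function $V\vee\iota$. Summing the jumps gives $\mE_j\int_0^\tau\cA^\iota\dif t\leq1$. We have $\cA^\iota\geq\cA$ where $V(z)\geq\iota$, and $\cA^\iota\geq0$ elsewhere. At $z=0$, $\cA^\iota\to\cA$ as $\iota\to0$. Fatou's lemma therefore gives $\mE_j\int_0^\tau\cA\,\dif t\leq1$.

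By the claim, there is a function $W$, with $W(\delta)\to\infty$ as $\delta\to0$, such that
$$\cA+C\geq\min\{W(\delta),cJ^{1-\sigma}\}\,1_{\{|p-p'|\leq\delta\}}.$$
Hence $\limsup_j\mE_j\int_0^\tau1_{\{|p_t-p'_t|\leq\delta\}}\dif t\leq(1+CT)/W(\delta)$, as required.

\emph{Step 2: proof of (a).} Put $s=j^{-1-1/\alpha}$, so that $\log(1/s)$ is a fixed multiple of $J$. On $H$, the function $\chi\circ u_p$ differs by $o(s)$ from $\artanh(\psi_0\circ u_p)$. The derivative of the latter lies between $-Cs$ and $-cs$. Fix $v'\in H$, and write $\zeta=\zeta(v')$ and $\phi(v)=\chi(u_p(v))-\chi(u_p(v'))$. Then
$$|\phi|\leq C_3Js\ \text{ on }H,\qquad\mathrm{Leb}\{v\in H:|\zeta+\phi(v)|\leq s\}\leq C.$$

On $\{|z|\geq C_3Js\}$, the Lipschitz constant of $V$ is at most $C/(sJ^{2+\sigma})$. So if $|\zeta|\geq2C_3Js$, the inner integral in $\cA_1$ is at least $-CJ^{-\sigma}$. If $|\zeta|<2C_3Js$, it is at least
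$$-C-J\big[V(2C_3Js)-V(s)\big]\geq-C-CJ^{-\sigma}\log J.$$
If $z=0$, then $\zeta=0$, and the inner integral is at least $(J-C)V(s)\geq cJ^{1-\sigma}$.

\emph{Step 3: proof of (b).} At $z=0$ we have $\cA_0=0$. If $|z|$ is bounded away from zero, then $|V(\zeta)-V(z)|\leq C|\zeta-z|$, and $\cA_0\geq-C$ by \eqref{l1}. So let $L=\log(1/|z|)$ be large, and put
$$k_1=\lfloor(L/2)^{1/\beta}\rfloor,\qquad k_2=\lceil(2L)^{1/\beta}\rceil.$$
We integrate in $u=u_p(v)$, noting that $1/2\leq\dif v/\dif u\leq3/2$.

The region $u\leq B$ contributes at least $-2B$. For $u\geq3k_2$ we have $(u/3)^\beta\geq2L$, and \eqref{l1} gives
$$|\zeta-z|\leq C|z|\Big(\frac{\log(e+u)}{(1+u)^{A_*}}+e^{-(u/3)^\beta/2}\Big)\leq\frac{|z|}2.$$
Here $|V(\zeta)-V(z)|\leq C|\zeta-z|/|z|$, so this region contributes at least $-C$.

Consider now a block $[k,k+1]$ with $B\leq k<3k_2$. Then $k^\beta\leq7L$, and \eqref{shift} gives $|u'-u|\leq Ck|z|\leq|z|^{1/2}$. Discard the points $u$ within $|z|^{1/2}$ of an integer, so that $u'$ lies in the same block as $u$. With $\varepsilon_k=e^{-k^\beta/14}$ we have
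$$a_k+n_k^{-1}+|z|^{1/2}\leq C\varepsilon_k.$$

Cut the block into $n_k$ cells of length $1/n_k$, and let $u_0$ be the left end of the cell containing $u$. Between $u$ and $u'$, the functions $\psi$, $\psi_0'$ and $D$ equal $\psi_0(u_0)$, $\psi_0'(u_0)$ and $D(u_0)$, respectively, up to $O(\varepsilon_k)$. By \eqref{shift},
$$u'-u=r+O(k\varepsilon_k|z|),\qquad r:=\frac{(p-p')D(u_0)}{1+p'\psi_0(u_0)},\qquad ck^\theta\leq\frac rz\leq Ck.$$
Furthermore, $a_kn_k\leq Ck$, and
$$\chi(u)-\chi(u')=\big(c_0+O(\varepsilon_k)\big)\big(\psi(u)-\psi(u')\big),\qquad c_0:=\frac1{1-\psi_0(u_0)^2}.$$
The formula for a difference of sines now yields
\begin{equation}\label{cell}
\big|\zeta/z-F(u)\big|\leq C_4k^2\varepsilon_k,\qquad F(u):=P+Q\cos(2\pi n_ku+\pi n_kr).
\end{equation}
The coefficients are constant on the cell and are given by
$$P=1-c_0\psi_0'(u_0)\,r/z\geq1,\qquad Q=-2c_0\eta a_k\sin(\pi n_kr)/z.$$
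If $k\leq k_1$, then $n_k|r|\leq Ck^2e^{-L/2}\leq1/2$, and hence
\begin{equation}\label{expand}
|Q|\geq4\eta a_kn_k\,r/z\geq c\log k.
\end{equation}

Put $K=\max\{P,|Q|\}\geq1$. For every $x>0$, the set $\{|F|\leq xK\}$ fills a fraction at most $C\sqrt x$ of the cell. Indeed, for $x<1/2$ it is empty unless $|Q|\geq K/2$, and in that case it confines the cosine to an interval of length $4x$.

Discard also the points where $|F|\leq2C_4k^2\varepsilon_k$. All discarded points together have measure at most
$$6k_2|z|^{1/2}+C\sum_kk\sqrt{\varepsilon_k}\leq C,$$
so they contribute at least $-C$ to $\cA_0$. At the remaining points, \eqref{cell} gives
$$\log|\zeta/z|\geq\log K-\vartheta,\qquad\vartheta:=\log2+\log^+(K/|F|).$$
By the sublevel bound, the integral of $\vartheta$ over each block is at most $C$. At these points we also have $|\zeta|\leq Ck^2|z|\leq1/e$. The convexity of $x\mapsto(L-x)^{-\sigma}$ therefore gives
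$$V(\zeta)-V(z)\geq\sigma L^{-1-\sigma}\log|\zeta/z|.$$
Using \eqref{expand} for $k_1/2\leq k\leq k_1$, and $\log K\geq0$ for the other $k$, we obtain
$$\cA_0\geq-C+\sigma L^{-1-\sigma}\Big[\frac12\Big(\frac{k_1}2-C\Big)\log\Big(c\log\frac{k_1}2\Big)-Ck_2\Big].$$
Both $k_1$ and $k_2$ are comparable to $L^{1/\beta}$. Hence $\cA_0\geq L^{1/\beta-1-\sigma}-C$ for large $L$, and (b) follows.
\end{proof}

\begin{remark}
The models in Theorem \ref{main2} (ii) satisfy the hypotheses of Theorem \ref{main1} (i). So their observation filtrations are L\'evy filtrations, and the loss is caused entirely by keeping the jump sizes in order. The one case that Theorem \ref{main2} leaves undecided is $\alpha=1$, $A=2$.
\end{remark}

\end{document}
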